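# Vizing's Theorem with Start Times: Additive Approximations for Tasks that Need Two Resources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study resource constrained scheduling of $n$ unit tasks with start times, where each task needs one unit of two resources, the resource bounds are integers, and there are enough processors. The tasks are then the edges of a multigraph, whose maximum multiplicity we denote by $\mu$. Let $C$ be the length of an optimal fractional schedule. For unit bounds and equal start times, Vizing's theorem gives a schedule of length $C+\mu$. We ask what remains of this when the start times differ.

We give a randomized polynomial-time algorithm that finds a schedule of length $C+O(\mu\log(2+C/\mu)+\log^4n)$. We also construct instances that require length $C+\Omega(\mu\log(C/\mu))$. For simple graphs the worst additive gap is therefore unbounded but polylogarithmic in $n$, while known rounding methods give $O(\sqrt C)$. Without a bound on $\mu$, it is NP-hard to come within $n^{1/8}$ of the optimum, even for bipartite multigraphs.

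## 1 Introduction

### Problem Definition and Complexity

We consider a case of the scheduling problem of Srivastav and Stangier [SrSt95]. An instance consists of

- a set $V$ of resources, where $v\in V$ has an integer bound $b_v\ge1$;
- a set $E$ of $n\geq 2$ tasks of unit length, where a task $e=uv$ needs one unit of each of two distinct resources $u$ and $v$;
- an integer start time $r_e\ge1$ for each task, at which it is *released*.

There are at least $n$ processors, so they impose no constraint. Tasks needing fewer than two resources can be given private resources. We regard $G=(V,E)$ as a multigraph without isolated vertices, and write $\mu$ for the largest number of parallel edges.

**Definition 1.1** *(Edge Scheduling) Assign to each task $e$ an integer time $t\ge r_e$, so that at most $b_v$ simultaneous tasks use resource $v$. Minimize the last time used.*

Let $C_{opt}$ be the optimum. Let $C$ be the least integer for which there is a *fractional schedule*, that is, a solution of

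$$\sum_{t=1}^{C}x_{et}=1,\qquad \sum_{e\ni v}x_{et}\le b_v,\qquad x_{et}\ge0,\qquad x_{et}=0\ \text{ for }t<r_e. \tag{1}$$

The inequality $C_{opt}\le C+1$ occurs twice in [SrSt95]. It is proved for arbitrary start times and bounds of order at least $C^2\log(C|V|)$. It is also used for simple graphs with unit bounds and equal start times. In that case it is Vizing's theorem [Viz64], and deciding whether $C_{opt}=C$ is NP-complete [Hol81]. This suggests combining the two situations:

*Does Vizing's theorem survive start times? If not, how large can $C_{opt}-C$ be?*

### Previous Work

For unit bounds and $r_e=1$, the number $C$ is the maximum degree. Vizing's theorem then gives $C_{opt}\le C+\mu$, and Kőnig's theorem gives $C_{opt}=C$ for bipartite multigraphs.

Reversing time turns start times into deadlines, or into colour lists of the form $\{1,\dots,k_e\}$. Christiansen [Ch23] proved that $k_{uv}=1+\max(\deg u,\deg v)$ suffices in simple graphs. Here the lists may be much shorter than the degrees.

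The closest work comes from switch and coflow scheduling, where $G$ is bipartite. Jahanjou, Rajaraman and Stalfa [JRS20] round (1) without delay, but raise every resource bound by one. Rohwedder and Schnaars [RS25, Lemma 11] assign the tasks to blocks of time, overloading each resource by at most two tasks per block. For unit bounds, blocks of length $\sqrt C$ then give a schedule of length $C+O(\sqrt C)$. Their rounding does not use bipartiteness, and together with Vizing's theorem it gives $C+O(\sqrt{\mu C})$ in general. We know of no better earlier bound, and of no unbounded lower bound for simple graphs.

### The Results

*(a) For every instance of Edge Scheduling, a schedule of length*
$$C+O\bigl(\mu\log(2+C/\mu)+\log^4n\bigr)$$
*can be found in expected polynomial time.*

No resource bound is exceeded. For simple graphs the error is $O(\log^4n)$, which improves on $O(\sqrt C)$ once $C\gg\log^8n$.

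*(b) For all integers $k,\mu\ge1$ there is an instance with unit bounds, multiplicity $\mu$ and $C=2\mu3^k$ in which $C_{opt}\ge C+\frac2{27}k\mu$.*

Thus no constant can replace the $1$ in Vizing's theorem for simple graphs. For $\mu\ge k^3$, the additive terms in (a) and (b) agree up to a constant factor on these instances.

*(c) If $\mu$ is unrestricted and $P\ne NP$, no polynomial-time algorithm guarantees length $C_{opt}+n^{1/8}$. This holds even for bipartite multigraphs with unit bounds.*

Colouring each block separately can lose time in every block, and the proof of (a) avoids this in three steps. First we delay the fractional schedule by a heavy-tailed amount, which makes all cuts large at all times. Then we round it to a sequence of exactly regular graphs, passing the degree errors up a binary tree. Finally we feed these graphs into a reservoir that always contains perfect matchings.

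We use Karger's cut counting and sampling [KS96, Ka99], thin spanning trees as in [AGMOS17], Bohus's method for the discrepancy of permutations [Bo90], and Bansal's rounding theorem [Ba19]. The idea of finding perfect matchings in random samples through cut counting goes back to Goel, Kapralov and Khanna [GKK08]; see [HO26] for non-bipartite graphs.

Section 2 contains the rounding theorem and Section 3 the algorithm. Results (b) and (c) are proved in Section 4. Section 5 gives an application to edge colouring.

## 2 Regular Roundings

In Sections 2 and 3 we assume that $n$ exceeds a suitable constant; otherwise (a) is trivial. Let $U$ be a set of $\nu\le2n^2$ vertices. A graph on $U$ may have parallel edges and *stubs*, which are edges with only one end. Stubs will represent idle time.

For $S\subseteq U$, let $E(S)$ be the set of edges with two ends in $S$. Let $\delta S$ be the set of edges with exactly one end in $S$, including the stubs at $S$.

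We identify graphs with their incidence vectors. For edge weights $w$, let $\deg w\in\mathbb R^U$ be the vector of weighted degrees. We call $w\ge0$ *$\kappa$-connected* if $w(\delta S)\ge\kappa$ for every nonempty $S\subseteq U$, including $S=U$. For $y\in\mathbb R^U$ put

$$y(e)=\sum_{v\in e}y_v,\qquad \|y\|_w=\sum_ew_e\,|y(e)|.$$

The letter $\sigma$ always denotes a vector in $\{-1,0,1\}^U$. With a sufficiently large integer constant $c_0$, put

$$h=\lceil\log_2(n+1)\rceil,\qquad\lambda=c_0h,\qquad D=100h^2,\qquad d=30\lambda D. \tag{2}$$

**Theorem 2.1** *(Rounding Theorem) Let $F$ be a graph on $U$ with no stubs and at most $n^3$ edges, partitioned into groups. Let $w_0$ be weights on $F$. Let $w_1,\dots,w_B$, $B\le n$, be $d$-regular and $d$-connected weights on $F$ together with $d$ stubs at each vertex. Suppose that all weights lie in $[0,1]$, and that $w_0+2\sum_{i\ge1}w_i$ gives every group total weight $1$.*

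*Then in expected polynomial time, and with probability at least $1-n^{-8}$, we can find graphs $H_0,\dots,H_B$ such that:*

1. *Their disjoint union contains exactly one edge of each group.*
2. *For $i\ge1$, $H_i$ lies in the support of $w_1+\dots+w_i$.*
3. *For $i\ge1$, $H_i$ is $d_i$-regular with $d_i\in\{\frac32d,\frac52d\}$, and $2di-hd\le d_1+\dots+d_i\le2di$.*
4. *$H_i(\delta S)\ge\frac9{10}w_i(\delta S)$ for all $i\ge1$ and all $S$.*
5. *$\deg H_0\le\deg w_0+hd$ at every vertex.*

We prepare the proof with some facts about cuts and degrees. In a weighted graph on $p$ vertices whose cuts all have weight at least $\kappa>0$, at most $p^{2k}$ cuts have weight at most $k\kappa$, for every integer $k\ge1$ [KS96].

**Lemma 2.2** *Let $w$ be $\kappa$-connected, $\kappa>0$, and let $k\ge1$ be an integer. Then $\|\sigma\|_w\ge\kappa$ for all $\sigma\ne0$. At most $(2\nu+1)^{2k}$ nonempty sets $S$ satisfy $w(\delta S)\le k\kappa$, and at most $(2\nu+1)^{2k}$ vectors $\sigma\neq0$ satisfy $\|\sigma\|_w\le k\kappa$.*

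**Proof:** For sets, attach all stubs to a new root $\rho$ and count cuts.

For vectors, form a graph on $\rho$ and two copies $v^+,v^-$ of each $v\in U$. Replace an edge $uv$ by $u^+v^-$ and $u^-v^+$, and a stub at $v$ by $v^+\rho$ and $v^-\rho$, keeping the weights. If a set of copies projects onto $S\neq\emptyset$, then every edge of $\delta S$ has a replacement leaving that set. So all cuts have weight at least $\kappa$. Finally, $\|\sigma\|_w$ is the weight of the cut defined by $\{v^+:\sigma_v=1\}\cup\{v^-:\sigma_v=-1\}$. □

Call a random 0–1 vector $X$ *concentrated around $w$* if $\mathbb EX=w$ and, for all real vectors $a\neq0$ and all $t>0$,

$$\mathbb P[\langle a,X-w\rangle\ge t]\le\exp\Bigl(-\frac{t^2}{160\,(\sum_ea_e^2w_e+t\|a\|_\infty/3)}\Bigr).$$

Independent sampling has this property by Bernstein's inequality.

**Lemma 2.3** *Let $w$ be $\lambda$-connected, and let $X$ be concentrated around $w$. With probability at least $1-n^{-10}$, all $S$ and $\sigma$ satisfy*

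$$\begin{aligned}|X(\delta S)-w(\delta S)|&\le w(\delta S)/10,\\ \bigl|\|\sigma\|_X-\|\sigma\|_w\bigr|&\le\|\sigma\|_w/10,\\ |\langle\deg X-\deg w,\sigma\rangle|&\le\|\sigma\|_w/10.\end{aligned} \tag{3}$$

**Proof:** Each inequality has the form $|\langle a,X-w\rangle|\le W/10$, where $\|a\|_\infty\le2$ and $W=\sum_e|a_e|w_e$. It fails with probability at most $2e^{-W/40000}$. Group the nontrivial inequalities by $k=\lfloor W/\lambda\rfloor\ge1$. By Lemma 2.2, the total failure probability is at most
$$\sum_{k\ge1}6(2\nu+1)^{2k+2}e^{-k\lambda/40000}.$$
This is at most $n^{-10}$ for large $c_0$. □

**Lemma 2.4** *Let $w\geq0$ and $\beta\in\mathbb R^U$. If $\langle\beta,\sigma\rangle\le\|\sigma\|_w$ for all $\sigma$, then there are real weights $f$ with $\deg f=\beta$ and $|f_e|\le w_e$ for all $e$.*

**Proof:** The compact convex set $\{\deg f:|f|\le w\}$ has support function $\|y\|_w$. So it suffices to show $\langle\beta,y\rangle\le\|y\|_w$ for all real $y$.

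Let $\sigma^\theta_v$ be the sign of $y_v$ if $|y_v|>\theta$, and $0$ otherwise. Then $y=\int_0^\infty\sigma^\theta d\theta$. For a fixed edge $e$, the nonzero values of $\sigma^\theta(e)$ all have the same sign. Hence $\|y\|_w=\int_0^\infty\|\sigma^\theta\|_w\,d\theta$, and the claim follows by integration. □

Such an $f$ can be found by linear programming. A *1-factor* is a set of edges and stubs covering each vertex exactly once.

**Lemma 2.5**

*(i) Let $Q$ be a graph with $Q(\delta S)\ge3$ for all nonempty $S$. If $y\in[\frac13,\frac23]^Q$ has integer degrees, then $Q$ has a subgraph with the same degrees as $y$.*

*(ii) If $y\ge0$ is 1-regular and $y(\delta S)\ge1$ whenever $|S|$ is odd, then there is a random 1-factor with expectation $y$.*

*Both can be constructed in polynomial time.*

**Proof:** (i) Let $g\geq0$ be an integer vector on an ordinary multigraph. By a theorem of Edmonds and Johnson [Sch03, Chapter 33], the convex hull of the subgraphs with degrees at most $g$ is described by $0\le y\le1$, $\deg y\le g$ and

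$$y(E(S))+y(A)\le\bigl\lfloor\tfrac12(g(S)+|A|)\bigr\rfloor\qquad\text{for all }S\text{ and }A\subseteq\delta S. \tag{4}$$

Give each stub a private second end with $g=1$, and put $g=\deg y$ on $U$. If $S\cap U=\emptyset$, then (4) holds because $E(S)=\emptyset$ and $|A|\le g(S)$. Otherwise we use the identity

$$g(S)+|A|-2y(E(S))-2y(A)=\sum_{v\in S}(g-\deg y)_v+y(\delta S\setminus A)+\sum_{e\in A}(1-y_e).$$

Every edge or stub leaving $S\cap U$ contributes at least $\frac13$ to the right side. So the right side is at least $1$, and (4) follows. Thus $y$ is a convex combination of subgraphs with degrees at most $g$, and each of them must have degree exactly $g$ on $U$.

(ii) We have $y(E(S))\le(|S|-1)/2$ for odd $|S|$. By Edmonds' theorem [Ed65], these inequalities and the degree bounds imply that $y$ without its stubs is a convex combination of matchings. Sample one. Then cover each exposed vertex by one of its stubs, chosen in proportion to $y$.

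The convex combinations can be computed in polynomial time [GLS88]. □

The next lemma reduces the exponentially many conditions of Lemma 2.4 to $\nu$ partial sums.

**Lemma 2.6** *Let $w$ be $d$-connected with values in $[0,1]$. In polynomial time, with probability at least $1-n^{-10}$, we can find an order $v_1,\dots,v_\nu$ of $U$ and signs $\chi_v=\pm1$ such that, for all $\beta\in\mathbb R^U$ and all $\sigma$,*

$$|\langle\beta,\sigma\rangle|\le\frac{3\lambda}d\,\|\sigma\|_w\,\max_k\Bigl|\sum_{j\le k}\chi_{v_j}\beta_{v_j}\Bigr|.$$

**Proof:** Sample $X$ independently with probabilities $\lambda w/d$, and assume that (3) holds for these weights. Attaching the stubs to a root $\rho$ makes $X$ connected. Take a spanning tree, list $U$ in depth-first order from $\rho$, and put $v_{\nu+1}=\rho$. Let $\chi_v=(-1)^{\operatorname{depth}(v)}$.

Put $\phi_v=\chi_v\sigma_v$ and $\phi_\rho=0$. Across a tree edge $e$, the value of $\phi$ changes by $\pm\sigma(e)$. The depth-first tour uses each tree edge twice, so

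$$\sum_{k=1}^\nu|\phi_{v_k}-\phi_{v_{k+1}}|\le2\|\sigma\|_X\le\frac{3\lambda}d\|\sigma\|_w.$$

Summation by parts gives $\langle\beta,\sigma\rangle=\sum_k(\phi_{v_k}-\phi_{v_{k+1}})\sum_{j\le k}\chi_{v_j}\beta_{v_j}$, and the lemma follows. □

We also need the following case of [Ba19, Theorem 1.2].

**Theorem 2.7** *(Bansal) Consider a polynomial-time iterated rounding procedure starting at $z\in[0,1]^M$, in which integral variables stay fixed. Suppose that, whenever $M'$ variables are fractional, it prescribes at most $\frac34M'$ linear forms that the next update must preserve. Then the updates can be chosen, in expected polynomial time, so that the final 0–1 vector is concentrated around $z$.*

**Lemma 2.8** *Let $z\in[0,1]^M$ with $M\le n^5$. Suppose we are given disjoint groups of variables, each with sum $1$. Suppose we are also given lists of signed variables, in which each variable occurs at most $2h$ times altogether. Then we can sample a vector concentrated around $z$ that preserves all group sums and changes every prefix sum of every list by at most $D$.*

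**Proof:** We work in phases, as in [Bo90]. Suppose a phase begins with $M_0$ fractional variables. Divide the fractional entries of each list into consecutive runs of length $16h$, leaving a shorter remainder. Preserve the group sums and the signed sums of the runs until at most $M_0/2$ variables are fractional.

While $M'>M_0/2$ variables are fractional, there are at most $M_0/8<M'/4$ runs. A group containing a fractional variable contains at least two, so at most $M'/2$ groups matter. Hence Theorem 2.7 applies.

A phase changes a prefix sum by at most $16h$, and there are at most $6h$ phases. □

**Proof of Theorem 2.1:** Number the nodes of a complete binary tree with $h$ levels in postorder, and keep the nodes $1,\dots,B$. Write $j\preceq i$ if $j$ lies in the subtree of $i$; this implies $j\le i$. For each $i$, apply Lemma 2.6 to $w_i$ to obtain an order and signs.

*Rounding.* We round one copy of $w_0$ and two copies of every other $w_i$ simultaneously. Call the resulting graphs $X_0$ and $P_i,Q_i$. All variables belonging to one group of $F$ form a group for Lemma 2.8. The lists are as follows.

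- For each $i\ge1$, run through $U$ in the $i$-th order. At a vertex $v$, list all variables of $P_j$ and $Q_j$, $j\preceq i$, that are incident with $v$. Give them the $i$-th sign of $v$.
- For each $v$, list the variables of $X_0$ at $v$ with positive signs.

There are at most $n^5$ variables, and each occurs at most $2h$ times. Apply Lemma 2.8. By Lemma 2.3, we may assume that all $P_i$ and $Q_i$ satisfy (3) with respect to $w_i$.

Define the accumulated degree error
$$\beta_i=\sum_{j\preceq i}(\deg P_j+\deg Q_j-2d\mathbf 1).$$
Its signed partial sums in the $i$-th order are at most $D$ in absolute value. Therefore $\|\beta_i\|_\infty\le2D$, and Lemma 2.6 gives $|\langle\beta_i,\sigma\rangle|\le\frac1{10}\|\sigma\|_{w_i}$.

*Correcting the degrees.* Put $\gamma_i=\beta_i-\frac12(\deg Q_i-d\mathbf 1)$. By (3),

$$|\langle\gamma_i,\sigma\rangle|\le\tfrac3{20}\|\sigma\|_{w_i}\le\tfrac16\|\sigma\|_{Q_i}.$$

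Lemma 2.4 gives weights $f$ on $Q_i$ with $|f_e|\le\frac16$ and $\deg f=\gamma_i$. Applying Lemma 2.5(i) to $\frac12Q_i+f$, we obtain a subgraph $Q_i'\subseteq Q_i$ with
$$\deg Q_i'=\tfrac d2\mathbf 1+\beta_i.$$

Hand this subgraph to the parent of $i$. That is, put

$$H_i=P_i\cup(Q_i\setminus Q_i')\cup\bigcup_{j\text{ child of }i}Q_j'.$$

Since $\deg P_i+\deg Q_i=2d\mathbf 1+\beta_i-\sum_{j\text{ child of }i}\beta_j$, the errors cancel. So $H_i$ is regular, of degree $\frac32d$ at a leaf and $\frac52d$ otherwise.

Let $\pi_i$ count the nodes $j\le i$ that have no parent among $1,\dots,i$. Such a node is either $i$ or the left child of a proper ancestor of $i$, so $\pi_i\le h$. We have $d_1+\dots+d_i=2di-\pi_id/2$, which proves 3.

Let $H_0$ consist of $X_0$ and the $\pi_B$ graphs $Q_j'$ that were not handed on. Its degrees exceed those of $w_0$ by at most $D+h(d/2+2D)\le hd$, which proves 5.

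Statements 1 and 2 hold by construction, and 4 follows from $P_i\subseteq H_i$. The failure probability is at most $3Bn^{-10}\le n^{-8}$. □

## 3 Edge Scheduling

### Fractional Solutions

We may assume $b_v\le n$ for all $v$. We may also assume $C\le2n$, for the following reason.

Raise every start time below $r_{max}-n$ to that value. This does not increase $C$. Indeed, from time $r_{max}-n$ on, run one waiting task per step. Fewer than $n$ tasks are released before $r_{max}$, so at some time $t<r_{max}$ no task is waiting. The tasks released after $t$ can keep their old fractional assignments. A shift of time now gives $r_{max}\le n+1$ and $C\le2n$, and it does not increase the error term in (a).

Compute $C$ and a solution of (1). Let $U$ contain $b_v$ copies of each resource $v$. Represent a task $e=uv$ by a group of $b_ub_v$ edges, one for each pair of copies, and let $F$ be the resulting graph. It has multiplicity at most $\mu$, and the tasks of any matching in $F$ can run simultaneously.

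Let $x^t$ give weight $x_{et}/(b_ub_v)$ to every edge in the group of $e$, with $x^t=0$ outside $1\le t\le C$. Then $\deg x^t\le1$, and each edge has total weight at most $1$ over time.

We now delay this solution. Put

$$a=60\mu,\qquad p_j=\frac a{a+j}-\frac a{a+j+1},\qquad\hat x^t=\sum_{j\ge0}p_jx^{t-j}. \tag{5}$$

The $p_j$ decrease and sum to $1$. So $\hat x$ respects the start times, and $\deg\hat x^t\le1$.

**Lemma 3.1** *The degrees of $\sum_{t>C}\hat x^t$ are at most $a\ln(1+C/a)$. Moreover, for all $t$ and all nonempty $S\subseteq U$,*

$$|S|-2\hat x^t(E(S))\ge\frac{60|S|}{|S|+59}.$$

**Proof:** The fraction of $x^{C+1-j}$ that is moved beyond time $C$ is $a/(a+j)$. Summing over $1\le j\le C$ gives the first claim.

The numbers $2x^{t-j}(E(S))$ lie in $[0,|S|]$. Their sum over $j$ is at most $2|E(S)|\le\mu|S|(|S|-1)$. As the $p_j$ decrease,

$$2\hat x^t(E(S))\le|S|\sum_{j<\mu(|S|-1)}p_j=|S|\Bigl(1-\frac{60}{|S|+59}\Bigr).\qquad\square$$

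Let $B=\lceil C/(2d)\rceil$, and define

$$w_0=\sum_{t>2dB}\hat x^t,\qquad w_i=\frac12\sum_{2d(i-1)<t\le2di}\hat x^t\quad(1\le i\le B).$$

For $i\ge1$, make $w_i$ $d$-regular by spreading the missing degree of each vertex over $d$ stubs. Then Lemma 3.1 gives

$$w_i(\delta S)=d|S|-2w_i(E(S))\ge\begin{cases}d&\text{if }S\ne\emptyset,\\30d&\text{if }|S|\ge60.\end{cases}$$

So Theorem 2.1 applies. Its graphs $H_0,\dots,H_B$ represent every task exactly once. For $i\ge1$, the tasks of $H_i$ are released by time $2di$, and

$$H_i(\delta S)\ge27d\ge10d_i\qquad\text{whenever }|S|\ge60. \tag{6}$$

### Integral Solutions

It remains to turn the regular graphs into 1-factors without losing any time. Put

$$q=10d+\lceil180\mu/\lambda\rceil,\qquad\Delta=q\lambda=O(\mu+\log^4n).$$

A *reservoir* is a $\Delta$-regular graph $J$ on $U$ such that any two vertices are joined by at most $\mu$ edges, and $J(\delta S)\ge2\Delta$ whenever $|S|\ge60$.

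For smaller sets we automatically have $J(\delta S)\ge|S|(\Delta-59\mu)\ge\frac23|S|\Delta$. Hence a reservoir is $\Delta$-connected, and $J(\delta S)\ge2\Delta$ whenever $|S|\ge3$.

**Lemma 3.2** *Let $J$ be a reservoir. Let $H$ be $k$-regular with $d\le k\le3d$, and let $H(\delta S)\ge10k$ whenever $|S|\ge60$. Suppose that the disjoint union $J\cup H$ joins any two vertices by at most $\mu$ edges.*

*Then in polynomial time, with probability at least $1-n^{-8}$, we can find disjoint 1-factors $M_1,\dots,M_k\subseteq J$ such that $(J\setminus\bigcup_jM_j)\cup H$ is a reservoir.*

**Proof:** Distribute the edges and stubs of $J$ independently and uniformly among classes $X_1,\dots,X_q$. The weights $w=J/q$ are $\lambda$-regular and $\lambda$-connected. Except with probability $kn^{-10}$, the classes $X_1,\dots,X_k$ satisfy (3). Fix such classes.

For $j\le k$ we have $|\langle\lambda\mathbf 1-\deg X_j,\sigma\rangle|\le\frac19\|\sigma\|_{X_j}$. By Lemma 2.4 there is $f_j$ with $|f_j|\le X_j/9$ such that $y_j=(X_j+f_j)/\lambda$ is 1-regular. By (3),

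$$\frac45\cdot\frac{J(\delta S)}\Delta\le y_j(\delta S)\le\frac54\cdot\frac{J(\delta S)}\Delta.$$

In particular $y_j(\delta S)\ge1$ for all odd $|S|$. Use Lemma 2.5(ii) to sample independent 1-factors $M_j\subseteq X_j$ with expectations $y_j$.

Only the cut condition for $|S|\ge60$ needs checking. If $J(\delta S)\ge4\Delta$, we remove at most $1.1\,kJ(\delta S)/q\le\frac12J(\delta S)$ of its edges, and at least $2\Delta$ remain.

By Lemma 2.2 there are at most $(2\nu+1)^8$ other sets. For each of them, the variables $M_j(\delta S)$ are independent, lie in $[0,5\lambda]$, and have means at most $5$. By Chernoff's inequality their sum exceeds $10k$ with probability at most $e^{-k/(3\lambda)}\le e^{-10D}$. If it does not, $H$ makes up for the loss.

The total failure probability is at most $kn^{-10}+(2\nu+1)^8e^{-10D}\le n^{-8}$. □

**Algorithm** *RESERVOIR-SCHEDULE*

1. Compute $H_0,\dots,H_B$ as above. Let $J$ consist of $\Delta$ stubs at every vertex.
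2. For $i=1,\dots,B$, use Lemma 3.2 to exchange $d_i$ 1-factors of $J$ for $H_i$.
3. Run these 1-factors in the order found, one per step, beginning at time $hd+1$.
4. After time $hd+2dB$, schedule the tasks in $J\cup H_0$ by a greedy edge colouring.

**Theorem 3.3** *For every instance of Edge Scheduling, a feasible schedule of length $C+O(\mu\log(2+C/\mu)+\log^4n)$ can be found in expected polynomial time.*

**Proof:** The initial $J$ is a reservoir. Lemma 3.2 applies in every round, by (6) and because each task is represented only once.

The 1-factors of round $i$ contain only tasks from $H_1,\dots,H_{i-1}$, which are released by time $2d(i-1)$. By statement 3 of Theorem 2.1, they run after time
$$hd+d_1+\dots+d_{i-1}\ge2d(i-1).$$
By the same statement, step 3 ends by time $hd+2dB$. This time lies between $C$ and $C+O(\log^4n)$, so all tasks of step 4 have been released.

The graph $J\cup H_0$ has maximum degree at most $\Delta+hd+a\ln(1+C/a)$. Step 4 needs at most twice as many time steps, which gives the stated length.

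The algorithm fails with probability at most $(B+1)n^{-8}$. We check its output and repeat if necessary. □

**Corollary 3.4** *If no two tasks need the same pair of resources, then a schedule of length $C+O(\log^4n)$ can be found in expected polynomial time.*

## 4 Non-Approximability

We first show that the logarithmic cost of the delay (5) cannot be avoided. The instance has a parity obstruction at every time scale, and all scales draw on the same idle time.

**Theorem 4.1** *For all integers $k,\mu\ge1$ there is an instance with unit bounds, multiplicity $\mu$, $n=\mu3^{2k+1}$ and $C=2\mu3^k$, such that $C_{opt}\ge C+\frac2{27}k\mu$.*

**Proof:** Let $N=3^k$, $V=\mathbb Z_3^{k+1}$ and $s=|V|$. For $0\le u<N$ let $g_u=(1,u_0,\dots,u_{k-1})$, where $u=\sum_iu_i3^i$ is the ternary expansion. *Period* $u$ consists of the times $2\mu u+1,\dots,2\mu(u+1)$. At its beginning, release $\mu$ tasks $\{v,v+g_u\}$ for every $v\in V$.

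These pairs are distinct for distinct $(v,u)$. Indeed, the graph is $K_{N,N,N}$ with every edge taken $\mu$ times. The tasks of one period form a $2\mu$-regular graph. Spreading them evenly over their period gives a fractional schedule of length $2\mu N$. This equals the degree of every vertex, so $C=2\mu N$.

Consider a schedule of length $C+c$. Every resource is idle exactly $c$ times. At the end of a period, the number of tasks released at a resource equals the elapsed time, so at most $c$ of them are waiting. Let $\tau(e)$ be the number of period ends at which $e$ is waiting. Then

$$\sum_e\tau(e)\le Ncs/2. \tag{7}$$

Fix $1\le j\le k$, and divide the periods into consecutive windows of $3^j$ periods. The vectors $g_u$ of a window span a subspace of dimension $j+1$. Its $s/3^{j+1}$ cosets have odd size, and every task released in the window lies inside one coset.

Hence, at each time in the window, every coset contains a resource that is idle or serves a task released before the window. During the last two thirds of the window, such a task has $\tau(e)\ge3^{j-1}$. Let $n_j$ be the number of tasks with $\tau(e)\ge3^{j-1}$. Counting over all windows gives

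$$2n_j+cs\ge\frac{2C}3\cdot\frac s{3^{j+1}}.$$

Multiply by $3^{j-1}$ and sum over $j$. Since $\sum_j3^{j-1}n_j\le\frac32\sum_e\tau(e)$, inequality (7) yields

$$\frac{2kCs}{27}\le3\sum_e\tau(e)+\frac{Ncs}2\le2Ncs.$$

Thus $c\ge kC/(27N)=\frac2{27}k\mu$. □

For $\mu\ge k^3$ these instances have $\log^4n=O(k\mu)$. Their gap is then $\Theta(k\mu)$, and the additive term in Theorem 3.3 is tight up to a constant factor.

Parity is not the only obstacle. Some dependence on $\mu$ remains necessary for bipartite multigraphs, even if we compare with $C_{opt}$.

**Theorem 4.2** *Unless $P=NP$, no polynomial-time algorithm finds a schedule of length at most $C_{opt}+n^{1/8}$ for all bipartite multigraphs with start times and unit bounds.*

**Proof:** Take a 3-SAT formula with $M$ clauses, each on three distinct variables, and with $N\le3M$ variables. We may assume that $M$ is large. Put
$$\ell=M^4,\qquad A=2\ell+N,\qquad L=12\ell+6.$$

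*Ports.* For each variable, form an even cycle of *ports*. It has one segment for each occurrence of the variable, in the order of the clauses. The ports of a segment are numbered $1,\dots,4\ell+2$. The perfect matching formed by the pairs $\{2i-1,2i\}$ stands for *true*, and the other perfect matching stands for *false*.

For $1\le i\le\ell$, call the ports $4i-1,4i$ of a positive occurrence and the ports $4i,4i+1$ of a negative occurrence *early*. All other ports are *late*. If a literal is true, its early ports are matched with each other. If it is false, its $\ell$ odd and $\ell$ even early ports are matched with late ports of the same segment.

Take $12\ell$ copies of this system of cycles, with $W$ ports in total.

*Time.* The times $1,\dots,T$ are divided into $R=2\ell W$ rounds. A round runs through the copies in order, and through the clauses of each copy in order. It devotes two periods of length $L$ to each clause. Thus $T=24\ell MLR$.

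*Resources and tasks.* Each port $p$ has two resources $u_p$ and $v_p$. There are two further resources, the odd and the even *hub*. A *filler* is a task whose second resource is private. The tasks are:

- For each port, $T-R$ tasks $u_pv_p$, and for each cycle edge $pp'$, $R$ tasks $u_pu_{p'}$. These are released at time $1$.
- For each port and round, one *hub task* joining $v_p$ to the hub of its parity. It is released at the beginning of the first period of its clause if $p$ is early, and of the second period otherwise.
- For each $v_p$, $R$ fillers released at time $T+1$.
- For each hub and period, enough fillers to bring the number of its tasks released at the beginning of that period to $L$. In addition, each hub gets $A$ fillers at time $1$ and $R-A$ fillers at time $T+1$.

The multigraph is bipartite, and every non-private resource has degree $T+R$.

**Claim 1:** If the formula is satisfiable, then $C_{opt}=T+R$.

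Use the matchings of a satisfying assignment in every copy and round. For a matched pair $pp'$, run its two hub tasks simultaneously with one task $u_pu_{p'}$. Do this in the first period in which both hub tasks are available. A period receives at most $L$ pairs, so they can be given distinct times. At all other times up to $T$, port $p$ runs a task $u_pv_p$.

At the end of a period, at most $A$ hub tasks wait at each hub. At most $2\ell$ of them come from false literals of the current clause, and at most one per variable comes from the ends of segments. After $i$ periods the hub has received $iL+A$ tasks. So there are enough fillers to keep it busy until time $T$.

In the last $R$ steps, run the unused perfect matchings of the cycles and the remaining fillers.

**Claim 2:** If there is a schedule of length $T+R+c$ with $c<\ell-N$, then the formula is satisfiable.

Each non-private resource is idle $c$ times. Hence at most $A+c<3\ell$ tasks wait at a hub at the end of any period.

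Since $2Wc<R$, there is a round in which no $u_p$ or $v_p$ is idle. Fewer than $12\ell$ hub tasks are carried into or out of this round, so some copy has none of them. In this copy and round, each $v_p$ runs exactly one hub task, namely the one released in the round.

When $v_p$ runs its hub task, $u_p$ must run a task $u_pu_{p'}$. Then $v_{p'}$ can run neither $u_{p'}v_{p'}$ nor a filler, so it runs its own hub task. This pairs the ports into perfect matchings of the cycles, and so defines a truth assignment. A false clause would leave $3\ell$ tasks waiting at each hub after its first period, which is impossible. This proves Claim 2.

Finally, $n=O(WT)=O(M^3\ell^7)=O(M^{31})$. Hence $n^{1/8}<\ell-N$ for large $M$, and the algorithm would decide satisfiability. □

## 5 Chains of Regular Graphs

Vizing's theorem colours each graph of a chain almost optimally. Our results show how well a single colouring can serve all of them.

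**Corollary 5.1** *Let $G_1\subset\dots\subset G_m$ be regular simple graphs on a common vertex set, with degrees $\Delta_1<\dots<\Delta_m$, and let $G_m$ have $n\geq2$ edges. Then $G_m$ has a proper edge colouring in which every $G_i$ uses only the first $\Delta_i+O(\log^4n)$ colours. For some chains an additive term $\Omega(\log n)$ is necessary.*

**Proof:** Let $G_0$ be empty and $\Delta_0=0$. Release the edges of $G_i\setminus G_{i-1}$ at time $\Delta_m-\Delta_i+1$. Spreading them over $\Delta_i-\Delta_{i-1}$ steps shows that $C=\Delta_m$.

Under $t\mapsto C+c+1-t$, schedules of length at most $C+c$ correspond exactly to colourings in which every $G_i$ uses only the first $\Delta_i+c$ colours. Corollary 3.4 gives the upper bound. The instances of Theorem 4.1 with $\mu=1$ have this form and give the lower bound. □

## Conclusion

- With start times, Vizing's additive term $\mu$ becomes $\mu\log(2+C/\mu)$, up to a constant factor and an additional $O(\log^4n)$ in the upper bound.
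- For simple graphs the worst gap lies between $\Omega(\log n)$ and $O(\log^4n)$. We do not know whether $O(\log C)$ always suffices.
- Our algorithm is randomized and assumes enough processors. Removing either restriction is left open.
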